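# Limits of Socialbot Attacks with Irrevocable Friend Requests: Curvature Is Paid in Benefit

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Min-Friending problem of Li et al., a socialbot asks each user at most once and must collect expected benefit $Q$. Mutual friends raise acceptance probabilities by a factor of at most $\delta>1$. The greedy algorithm AReST is stated to reach benefit $Q-1$ with $\delta\ln Q$ times the optimal number of requests. We show that, unless $NP\subseteq BPP$, every polynomial-time attacker loses a constant fraction of $Q$ in the worst case, however many requests it sends. For monotone acceptance curves, the best guaranteed fraction is exactly $1/\delta$. For concave curves on directed networks, assuming also the Unique Games Conjecture, it is at most $2/(1+\delta)$, and a random order comes within a factor $1.17$ of this bound. Under the same assumptions, for the curve that Li et al. fitted to Facebook data and with uncertain edges, no attacker can guarantee $0.69Q$ if acceptance depends on the expected number of mutual friends, or $0.78Q$ if it depends on the actual number.

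**Index Terms**—Socialbot Attacks; Adaptive Algorithms; Non-Submodularity; Inapproximability; Ordering Problems.

## 1 Introduction

A socialbot collects private information by befriending users of a social network, and it succeeds more often with users who share friends with it [2]. Li, Smith, Pan, Dinh and Thai [1] measure vulnerability to such bots through *Min-Friending*, the problem of reaching expected benefit $Q$ with the fewest requests. They prove a $(1-o(1))\ln Q$ hardness bound. Their Theorem 4 states that AReST reaches benefit $Q-1$ with ratio $\delta\ln Q$, where the curvature bound $\delta$ is the largest factor by which an acceptance probability can change.

These results suggest that only the coefficient of $\ln Q$ remains to be settled. However, a user who is asked too early and refuses is lost, and further requests may not repair the loss. The bot must therefore also find a good order. We ask what fraction of a feasible target $Q$ an efficient bot can guarantee when requests are free.

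Our results are as follows. All hardness statements assume $NP\not\subseteq BPP$.

- For monotone acceptance curves, the best fraction is exactly $1/\delta$. Hardness holds with one target on a known undirected network, using user-specific step curves (Theorem 1). Thus the guarantee of [1, Theorem 4] cannot be recovered by changing the algorithm or enlarging the ratio.
- For concave curves, a uniformly random order guarantees the fraction $(e^{1-1/\delta}-1)/(\delta-1)$ (Theorem 2).
- Our main result is a hardness bound for each efficiently computable concave curve on directed networks, under the Unique Games Conjecture (UGC) [13]. In effect, the bot can be denied half of the mutual-friend edges that an optimal bot uses (Theorem 3). A capped linear curve gives $2/(1+\delta)$, even on known networks (Corollary 1).
- For the fitted curve of [1] on directed networks with uncertain edges, the bound under the UGC is $0.69$ or $0.78$, depending on which edges an acceptance reveals (Corollary 2 and Theorem 4).

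We do not determine the exact threshold for concave curves. Our bounds for that class differ by a factor of at most $2/(e-1)<1.17$.

**Related Work.** The lower bound of [1] comes from Set Cover, and becomes NP-hardness for $(1-\varepsilon)\ln Q$ by [3]. It limits only the number of requests. Primal curvature was introduced in [4], and users with acceptance thresholds were studied in [5]. Active friending of a single target [6] is hard to approximate [7], but in a model with a request budget and no positive base acceptance rate.

The closest ideas come from sequential marketing. Hartline et al. [8] related the order of offers to Maximum Acyclic Subgraph, and Fotakis and Siminelakis [9] derived Unique Games hardness for revenue maximization. There the seller sets each purchase probability through a price. Here the probabilities are determined by earlier acceptances, and our main task is to control this feedback against adaptive policies. Chierichetti et al. [10] study scheduling in a different cascade model. We use the ordering hardness of Guruswami et al. [11] and the random-threshold viewpoint of Kempe et al. [12].

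**Organization.** Section 2 gives the model and settles monotone curves. Section 3 analyzes the random order. Section 4 proves the limits for concave curves, and Section 5 concludes.

## 2 Problem Models and Preliminaries

### 2.1 Network Models

We follow [1]. The network is a loopless directed graph on a set $V$ of users. Each edge $(u,v)$ exists independently with a known probability $p_{uv}$, and then $v$ belongs to the friend list $N(u)$. The network is *known* if all its edges have probability 1. The bot asks users one at a time and sees each answer. As in Algorithm 1 of [1], nobody is asked twice.

**Friend Request Acceptance Model.** Let $A$ be the bot's current set of friends. Let $m_u(A)$ be the expected value of $|N(u)\cap A|$ given the revealed edges. User $u$ accepts with probability $a_u(m_u(A))$, where the *curve* $a_u:[0,\infty)\to(0,1]$ is nondecreasing. The curves are *$\delta$-bounded* if $\sup a_u\le\delta a_u(0)$ for every $u$. Throughout, $\delta>1$ is a fixed rational.

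The Expected Triadic Closure (ETC) curve of [1], capped at 1, is

$$a(y)=\min\{1,\ \rho_0+\rho_1\ln(1+y)\},\qquad \rho_0=0.18014571,\quad \rho_1=0.22805837. \tag{1}$$

The feedback in [1] admits two readings. We treat both, and they coincide on known networks.

- With *outgoing feedback*, an acceptance by $v$ reveals the edges leaving $v$. For an unasked user $u$, we have $m_u(A)=\sum_{v\in A}p_{uv}$.
- With *incident feedback*, it also reveals the edges entering $v$. Then $m_u(A)=|N(u)\cap A|$.

In either case we may draw independent uniform thresholds $\theta_u\in[0,1]$ in advance, and let $u$ accept exactly when $\theta_u\le a_u(m_u(A))$.

**Information Benefit Model.** A friend $v$ is worth $B_f(v)$. A non-friend on a friend's list is worth $B_{fof}(v)\le B_f(v)$. An existing edge leaving a friend is worth $B_i(u,v)$. All benefits are nonnegative, and $f(A)$ denotes their total.

**Lemma 1.** *Fix the edge states and a set $U\subseteq V$. If a random set $R$ contains each member of $U$ with probability at least $\gamma$, then $\mathbb E f(R)\ge\gamma f(U)$.*

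*Proof.* The function $f$ is a weighted coverage function. Each user $v$ gives an item of weight $B_f(v)-B_{fof}(v)$, covered by $v$. It also gives an item of weight $B_{fof}(v)$, covered by $v$ and by everyone who lists $v$. Each existing edge gives an item covered by its tail. Every item covered by $U$ is covered by $R$ with probability at least $\gamma$. □

### 2.2 Problem Definitions and Formulations

**Definition 1.** *A target $Q$ is feasible if some policy has expected benefit at least $Q$. A randomized polynomial-time attacker is $\gamma$-reaching if its expected benefit is at least $\gamma Q-1$ whenever $Q$ is feasible. It may ask any number of users.*

Theorem 4 of [1] would make AReST 1-reaching, but a known undirected star with the ETC curve shows that it is not. Give the center friend benefit $W$ and set all other benefits to zero. The AReST potential is at least $\rho_0W$ at the center and $\rho_0\rho_1(\ln2)W$ at a leaf. So AReST asks the center first and obtains $\rho_0W$ in expectation. Asking the leaves first obtains $(1-o(1))W$ as the star grows.

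The step that fails is in [1, Theorem 3], where the optimal requests are appended to the greedy ones. Some of those users have already refused.

To rule out all attackers, we reduce NP-hard problems to instances with large $Q$ and total available benefit $O(Q)$. In the yes case $Q$ is feasible. In the no case every policy has expected benefit at most $\gamma'Q$, for a constant $\gamma'<\gamma$. A constant number of clocked simulations of a $\gamma$-reaching attacker then distinguishes the cases, giving $NP\subseteq BPP$.

### 2.3 Inapproximability for Monotone Curves

**Theorem 1.** *For $\delta$-bounded curves, asking everyone in any order is $(1/\delta)$-reaching. Unless $NP\subseteq BPP$, no attacker is $\gamma$-reaching for a constant $\gamma>1/\delta$. This holds even on known undirected networks with user-specific step curves and one user of positive benefit.*

*Proof.* Every policy's friends lie in $U=\{u:\theta_u\le\sup a_u\}$. Asking everyone gains all users with $\theta_u\le a_u(0)$. Given $U$, each of its members has this property with probability at least $1/\delta$. Lemma 1 gives the first claim.

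For hardness, take a 3-CNF formula with $m$ clauses, each on three distinct variables. Put $\rho=1/\delta$, $\varepsilon=\rho(1-\rho)/13$ and $M=\lceil m^2/\varepsilon\rceil$. Every user has a *quota*. A request is *boosted* if the number of mutual friends meets the quota. Boosted requests are always accepted, and other requests are accepted with probability $\rho$. The network has three parts.

- Each literal has a group of $M$ users with quota $(\rho-\varepsilon)M$. Groups of complementary literals are completely joined.
- Each clause has a group of $m$ users with quota $(1+2\rho-2\varepsilon)M$. It is completely joined to the groups of its three literals.
- One target is joined to all $m^2$ clause users and has quota $m^2$. Its friend benefit is $m$, and all other benefits are zero.

In each group, read the answers to successive unboosted requests from an independent Bernoulli($\rho$) sequence whose length is the group size. With probability $1-o(1)$, every clause sequence contains a zero, and every length-$j$ prefix of every literal sequence has $\rho j\pm\varepsilon M$ ones. The second statement follows from Hoeffding's inequality and a union bound. Call this the good event.

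Suppose the formula has a satisfying assignment. Ask the groups of false literals, then those of true literals, then the clause groups, and finally the target. On the good event, each false group gives at least $(\rho-\varepsilon)M$ friends, and every later request is boosted. The target accepts with probability $1-o(1)$.

Suppose instead that the formula is unsatisfiable, and consider any policy on the good event. Let $h=\lceil(\rho-2\varepsilon)M\rceil$. For each variable, declare false the literal whose group first reaches $h$ acceptances, choosing arbitrarily if neither does. Until that moment no request to either group is boosted, because there are only $m^2\le\varepsilon M$ clause users.

Reaching $h$ acceptances without boosts takes at least $(1-3\varepsilon/\rho)M$ requests. Hence a false group ends with at most $h+3\varepsilon M/\rho\le(\rho+3\varepsilon/\rho)M$ acceptances. Some clause has three false literals. Its users never have more than

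$$(3\rho+9\varepsilon/\rho)M+1<(1+2\rho-2\varepsilon)M$$

mutual friends. They are never boosted, so they do not all accept, and the target is not boosted either. Overall, the target accepts with probability at most $\rho+o(1)$. □

## 3 A Random-Order Strategy

The proof above uses sharp thresholds, whereas the ETC curve is concave. Concavity allows an attacker to beat $1/\delta$ without looking at the network.

### 3.1 Algorithm Description

Give each user $u$ an independent uniform time $\tau_u\in[0,1]$, and ask all users in order of time.

### 3.2 Performance Guarantee

Assume that the curves are concave and $\delta$-bounded. Fix the edge states. Under either feedback rule, each $m_u$ is then a nonnegative additive set function. Write $a_u[S]=a_u(m_u(S))$.

For $U\subseteq V$, construct $\mathrm{cl}(U)$ by starting from $S=\emptyset$ and repeatedly adding any $u\in U$ with $\theta_u\le a_u[S]$. By monotonicity, the result does not depend on these choices, and every policy's friends lie in $\mathrm{cl}(V)$.

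Let $\mathcal E_U$ be the event $\mathrm{cl}(U)=U$. It depends only on the thresholds in $U$. For $S\subseteq U$,

$$\mathrm{cl}(U)=S\iff \mathcal E_S\text{ holds and }\theta_v>a_v[S]\text{ for all }v\in U\setminus S. \tag{2}$$

Let $R_t(U)$ be the friends gained by time $t$ when the strategy asks only users in $U$. This set is monotone in $U$. Define

$$X(t)=\frac{e^{(1-1/\delta)t}-1}{\delta-1}.$$

Then $X(0)=0$, $X'=X+(1-X)/\delta$, and $X\le1$ on $[0,1]$.

**Lemma 2.** *For $u\in U$ and $t\in[0,1]$, we have $\Pr[u\in R_t(U)\mid\mathcal E_U]\ge X(t)$.*

*Proof.* We use induction on $|U|$. Condition further on $\mathrm{cl}(U\setminus\{u\})=S$. By (2), the combined condition is the intersection of $\mathcal E_S$, the event $\theta_u\le a_u[S]$, and an event involving only thresholds outside $S\cup\{u\}$. So the thresholds in $S$ have their law given $\mathcal E_S$, and $\theta_u$ is independently uniform on $[0,a_u[S]]$.

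Suppose $\tau_u=r$. When $u$ is asked, the bot's friends include $R_r(S)$. Put $Y=m_u(R_r(S))$, so that $0\le Y\le m_u(S)$. By induction, $\mathbb EY\ge X(r)m_u(S)$; this is trivial if $S$ is empty. A concave function lies above its chord, so

$$\mathbb E\,a_u(Y)\ge X(r)a_u[S]+(1-X(r))a_u(0)\ge X'(r)\,a_u[S].$$

Thus $u$ accepts with probability at least $X'(r)$. Integrating over $r\in[0,t]$ proves the claim. □

**Theorem 2.** *For concave $\delta$-bounded curves and either feedback rule, the random order is $\gamma$-reaching with*

$$\gamma=\frac{e^{1-1/\delta}-1}{\delta-1}.$$

*Proof.* Condition on $\mathrm{cl}(V)=U$. By (2), the thresholds in $U$ have their law given $\mathcal E_U$. Lemmas 1 and 2 give expected benefit at least $X(1)f(U)$, and no policy obtains more than $f(U)$. □

## 4 Theoretical Limits under Concave Acceptance

In this section all users share a concave curve $a$. For $D>0$, let $x_a(D)$ be the solution in $(0,1]$ of

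$$x=a(Dx).$$

It exists and is unique: $a(Dx)/x$ is continuous and strictly decreasing, tends to infinity at 0, and is at most 1 at $x=1$. In particular, $a(Dx)>x$ exactly when $x<x_a(D)$.

Intuitively, $x_a(D)$ is the acceptance rate when every user has $D$ friends who were asked earlier. We show that networks where this rate is attainable are hard to distinguish from networks where no policy beats $x_a(D/2)$.

### 4.1 Construction of the Networks

Given an ordering $\prec$ of a digraph, call an edge $(u,v)$ *useful* if $v\prec u$. The *surplus* of the ordering is the weight of useful edges minus the weight of the other edges. Reversing the ordering negates the surplus.

We use the following theorem of Guruswami et al. [11].

**Fact 1.** *Assume the UGC and fix $\beta>0$. Given a loopless digraph with nonnegative edge weights of total 1, it is NP-hard to distinguish whether some ordering has useful weight at least $1-\beta$, or every ordering has useful weight at most $1/2+\beta$.*

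**Definition 2.** *Let $0<\eta<1$. Let $H$ be an unweighted digraph on $n$ vertices, with all in- and out-degrees at most $d$, where $d\ge1/\eta$. It is $\eta$-ordered if some ordering has at least $(1-\eta)dn$ useful edges. It is $\eta$-neutral if every ordering has surplus at most $\eta dn$.*

**Lemma 3.** *Assume the UGC. For every sufficiently small fixed $\eta$, distinguishing $\eta$-ordered from $\eta$-neutral pairs $(H,d)$ is NP-hard under randomized reductions.*

*Proof.* Take an instance of Fact 1 with $\beta=\eta/10$, weights $w_{ij}$, and a large number $k$ of vertices. Let $\mu_i$ be the larger of the weighted in- and out-degree of $i$. Let $S$ contain the vertices whose out-degree is larger. Then

$$\sum_i\mu_i-1=w(S,\bar S)-w(\bar S,S).$$

The right side is the expected surplus when $\bar S$ precedes $S$ and both parts are ordered randomly. It is at most $2\beta$ in the no case. We may therefore assume $\sum_i\mu_i\le1+2\beta$, since otherwise the answer is yes.

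Put $M=k^3$ and replace vertex $i$ by $n_i=\lceil M\mu_i\rceil+k$ copies. Their total number satisfies $M\le n\le(1+3\beta)M$. Independently join each copy of $i$ to each copy of $j$ with probability

$$\frac{kMw_{ij}}{n_in_j}\le1.$$

Every expected in- and out-degree is at most $k$. By Chernoff bounds, all degrees are at most $d=\lceil(1+\beta)k\rceil$ with probability $1-o(1)$.

Fix an ordering of the copies. Choosing one random copy of each vertex induces an ordering of the original graph. The expected number of useful edges in $H$ is $kM$ times the expected useful weight of this induced ordering. The actual number deviates from its mean by more than $\beta kM$ with probability at most $2e^{-\beta^2kM/3}$. There are $e^{O(M\log k)}$ orderings, so with probability $1-o(1)$ none deviates this much.

In the yes case, some ordering then has at least $(1-2\beta)kM\ge(1-\eta)dn$ useful edges. In the no case, applying the estimate to an ordering and its reverse bounds the surplus by $4\beta kM\le\eta dn$. □

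For $D\le d$, let $G(H,D)$ be the network in which each edge of $H$ has probability $D/d$. Every user has friend benefit 1, and all other benefits are zero. We may assume that a policy asks everyone, since appending requests never reduces its benefit.

For a run of a policy, let $\prec$ be the order of requests and let $\xi_u$ indicate that $u$ accepts. Define

$$y_u=\frac Dd\sum_{v\prec u,\ (u,v)\in H}\xi_v.$$

Let $K_u$ be the value of $m_u$ when $u$ is asked, and let $x_u=a(K_u)$. Thus $x_u$ is the conditional expectation of $\xi_u$ at that moment. With outgoing feedback, $K_u=y_u$.

### 4.2 Attacks on Ordered and Neutral Networks

**Lemma 4.** *If $H$ is $\eta$-ordered, then with outgoing feedback some fixed order on $G(H,D)$ has expected benefit at least $\big(x_a(D)-2\sqrt\eta/a(0)\big)n$.*

*Proof.* Use the ordering of Definition 2. Put $z=x_a(D)$ and $\lambda=1-a(0)/z\le1-a(0)$. Concavity on $[0,Dz]$ and monotonicity give

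$$(z-a(y))^+\le\lambda\,(z-y/D)^+.$$

Let $b_u$ be the number of useful edges leaving $u$. Summing over their heads $v$,

$$z-\frac{y_u}{D}=z\Big(1-\frac{b_u}d\Big)+\frac1d\sum_v(z-x_v)+\frac1d\sum_v(x_v-\xi_v).$$

The last sum consists of at most $d$ martingale differences, each of variance at most $1/4$. Its expected absolute value is therefore at most $\sqrt d$.

Let $T=\sum_u\mathbb E(z-x_u)^+$. Since in-degrees are at most $d$, summing over $u$ yields

$$T\le\lambda\big(\eta n+T+n/\sqrt d\big).$$

Hence $T\le2\sqrt\eta\,n/a(0)$. The expected benefit is $\sum_u\mathbb Ex_u\ge zn-T$. □

We next bound all adaptive policies on neutral networks. For random quantities $g_u$ indexed by users, write $\langle g\rangle=\frac1n\mathbb E\sum_ug_u$. The expected benefit is $n\langle x\rangle$. The key step is to count edges among the users who accept.

**Lemma 5.** *If $H$ is $\eta$-neutral, then every policy on $G(H,D)$, under either feedback rule, satisfies*

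$$\langle xy\rangle\le\frac D2\langle x^2\rangle+D\sqrt\eta.$$

*Proof.* Let $A$ be the final friend set, and let $e(A)$ be the number of edges of $H$ inside it. Consider two orderings that put $A$ first and the other vertices afterwards in a common order. One orders $A$ by $\prec$, and the other by its reverse.

Both surpluses lie in $[-\eta dn,\eta dn]$, and their difference is twice the surplus of $\prec$ inside $A$. So $A$ contains at most $(e(A)+\eta dn)/2$ useful edges. In every run, therefore,

$$\sum_u\xi_uy_u\le\frac D{2d}\big(e(A)+\eta dn\big). \tag{3}$$

Since $y_u$ is known when $u$ is asked, the left side has expectation $n\langle xy\rangle$.

Let $c_{uv}\in\{0,1,2\}$ count the edges of $H$ between $u$ and $v$. By the same reasoning,

$$\mathbb E\,e(A)=\mathbb E\sum_ux_u\sum_{v\prec u}c_{uv}\xi_v
=\mathbb E\sum_{(u,v)\in H}x_ux_v+\mathbb E\sum_ux_uZ_u,$$

where $Z_u=\sum_{v\prec u}c_{uv}(\xi_v-x_v)$. Whether $v\prec u$ is already known when $v$ is asked. Thus $Z_u$ is a sum of martingale differences, and

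$$\mathbb EZ_u^2\le\frac14\sum_vc_{uv}^2\le d.$$

Using $x_ux_v\le(x_u^2+x_v^2)/2$ and the degree bounds, we get $\mathbb E\,e(A)\le dn\langle x^2\rangle+n\sqrt d$. Substitute this into (3) and use $d\ge1/\eta$. □

**Lemma 6.** *Let $H$ be $\eta$-neutral. Suppose that $a(y)\le c+sy$ for all $y\ge0$, where $s\ge0$ and $\kappa=1-sD/2>0$. Then every policy on $G(H,D)$ satisfies*

$$\langle x\rangle\le\frac c\kappa+\frac{2\sqrt\eta}{c}\qquad\text{with outgoing feedback,}$$

$$\Big(1-\frac{s^2D}{4\kappa c}\Big)\langle x\rangle\le\frac c\kappa+\frac{2\sqrt\eta}{c}\qquad\text{with incident feedback.}$$

*Proof.* Put $r_u=K_u-y_u$. With outgoing feedback, $r_u=0$.

With incident feedback, suppose $v$ accepts before $u$ is asked, and $(u,v)\in H$. The state of that edge has not been revealed and has affected no earlier answer. Its revelation adds a fresh centered Bernoulli($D/d$) term to $r_u$. Hence $\mathbb Er_u=0$ and $\mathbb Er_u^2\le\mathbb Ey_u$. The in-degree bound gives $\sum_uy_u\le D\sum_v\xi_v$. So

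$$\langle r\rangle=0,\qquad\langle r^2\rangle\le D\langle x\rangle. \tag{4}$$

Let $z=c/\kappa$. The inequality $x_u\le c+sK_u$ rearranges to

$$\kappa(x_u-z)\le sr_u+s(y_u-Dx_u/2).$$

Multiply by $x_u$ and average. Using Lemma 5, $\langle r\rangle=0$ and $sD<2$, we obtain

$$c(\langle x\rangle-z)+\kappa\langle(x-z)^2\rangle\le s\langle(x-z)r\rangle+2\sqrt\eta.$$

Since $s(x_u-z)r_u\le\kappa(x_u-z)^2+s^2r_u^2/(4\kappa)$, it follows that

$$c(\langle x\rangle-z)\le\frac{s^2}{4\kappa}\langle r^2\rangle+2\sqrt\eta.$$

Now use $r=0$ for outgoing feedback and (4) for incident feedback. □

### 4.3 Inapproximability for Concave Curves

**Theorem 3.** *Assume the UGC and $NP\not\subseteq BPP$. Fix a concave curve $a$, computable to any requested precision in polynomial time, and a rational $D>0$. On directed networks with outgoing feedback and common curve $a$, no attacker is $\gamma$-reaching for a constant*

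$$\gamma>\frac{x_a(D/2)}{x_a(D)}.$$

*This holds even when the benefit is the number of friends.*

*Proof.* Apply Lemma 3 with small $\eta\le1/D$, and build $G(H,D)$. If $H$ is ordered, Lemma 4 shows that

$$Q=\big\lfloor\big(x_a(D)-2\sqrt\eta/a(0)\big)n\big\rfloor$$

is feasible.

Let $z=x_a(D/2)$, and let $c+sy$ be a supporting line of $a$ at $y=Dz/2$. Then $s\ge0$, $c\ge a(0)$ and $c+sDz/2=z$. So $\kappa=c/z>0$. If $H$ is neutral, Lemma 6 bounds every policy's expected benefit by $(z+2\sqrt\eta/a(0))n$. For small enough $\eta$, this is the gap required in Section 2.2. □

**Corollary 1.** *Assume the UGC and $NP\not\subseteq BPP$. On known directed networks with a common concave $\delta$-bounded curve given in the input, no attacker is $\gamma$-reaching for a constant $\gamma>2/(1+\delta)$. This bound is within a factor $2/(e-1)$ of the guarantee of Theorem 2.*

*Proof.* Put $\alpha=1-1/\delta$ and take $a(y)=\min\{1,1/\delta+\alpha y\}$. Then $x_a(1)=1$ and $x_a(1/2)=2/(1+\delta)$. The known network $H$ with curve $a(y/d)$ has the same acceptance process as $G(H,1)$ with outgoing feedback. So the proof of Theorem 3 applies.

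The guarantee of Theorem 2 divided by $2/(1+\delta)$ equals

$$\Big(1-\frac\alpha2\Big)\frac{e^\alpha-1}{\alpha}=1-\sum_{j\ge2}\frac{(j-1)\alpha^j}{2(j+1)!}.$$

This decreases in $\alpha$ and equals $(e-1)/2$ at $\alpha=1$. □

The expansion also shows that the two bounds agree to first order as $\delta\to1$.

### 4.4 The ETC Model

**Corollary 2.** *Assume the UGC and $NP\not\subseteq BPP$. On directed networks with uncertain edges, the ETC curve (1) and outgoing feedback, no attacker is $0.69$-reaching.*

*Proof.* Take $D=6.4$. Direct evaluation gives

$$a(6.4\cdot0.511)>0.5112,\qquad a(3.2\cdot0.3525)<0.3524.$$

Hence $x_a(3.2)/x_a(6.4)<0.3525/0.511<0.69$, and Theorem 3 applies. □

With incident feedback, the bot sees the actual numbers of mutual friends and can exploit their fluctuations. The second part of Lemma 6 bounds this advantage.

**Theorem 4.** *Assume the UGC and $NP\not\subseteq BPP$. On directed networks with uncertain edges, the ETC curve (1) and incident feedback, no attacker is $0.78$-reaching.*

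*Proof.* Use $G(H,14)$ with $\eta$ sufficiently small, so that $d$ is large.

Suppose $H$ is ordered. When requests follow a fixed order, the edges leaving $u$ affect no earlier answer. Given the earlier answers, $u$ therefore accepts with probability $\bar a(y_u)$, where

$$\bar a(14b/d)=\mathbb E\,a(\mathrm{Bin}(b,14/d)),\qquad b=0,1,2,\ldots$$

Interpolate linearly between these points. The increment from $b$ to $b+1$ is $(14/d)\,\mathbb E[a(Y+1)-a(Y)]$ with $Y\sim\mathrm{Bin}(b,14/d)$. It is nonnegative and nonincreasing in $b$. So $\bar a$ is a concave curve with $\bar a(0)=\rho_0$, and Lemma 4 applies with $\bar a$.

As $d\to\infty$, the value $\bar a(10)$ tends to $\mathbb E\,a(\mathrm{Poisson}(10))$. This limit is at least

$$\rho_0+\rho_1\sum_{j=0}^{25}e^{-10}\frac{10^j}{j!}\ln(1+j)>\rho_0+2.35\rho_1>\frac{10}{14}.$$

Thus $x_{\bar a}(14)>5/7$ for large $d$. For small $\eta$, the target $Q=\lfloor0.714n\rfloor$ is feasible.

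Suppose $H$ is neutral. Maximizing $\rho_0+\rho_1\ln(1+y)-0.048y$ shows that $a(y)\le0.3555+0.048y$. In Lemma 6 we then have

$$\kappa=0.664,\qquad \frac c\kappa<0.5354,\qquad\frac{s^2D}{4\kappa c}<0.0342.$$

For small $\eta$, every policy has expected benefit below $0.555n$. Since $0.555/0.714<0.78$, the theorem follows. □

## 5 Conclusion

When rejections are final, the curvature of Min-Friending limits the benefit that an efficient attacker can guarantee, and extra requests cannot compensate. Unless $NP\subseteq BPP$, the guaranteed fraction for monotone curves is exactly $1/\delta$. Assuming also the UGC, the fraction for concave curves on directed networks lies between $(e^{1-1/\delta}-1)/(\delta-1)$ and $2/(1+\delta)$. For that class, adaptivity and full knowledge of the topology improve the worst-case guarantee of a random order by less than 17%.

The exact concave threshold remains open. For the ETC curve the gap is wider: Theorem 2 gives $0.279$, against our limits of $0.69$ and $0.78$. Our concave constructions are directed, so the threshold on undirected networks is open as well.
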